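# Closure-Based Learning of Relational Theories with an Optimal Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriche's closure-based Winnow learns a disjunction of $r$ existentially quantified conjunctions over $n$ atoms with $O(rn)$ mistakes. Its time per trial is quadratic in the size of the lattice generated by the examples. We show that this lattice also controls the number of mistakes, and that the two labels play separate roles. We give a deterministic, parameter-free learner that makes $O(r\ell\log(4n/\ell))$ mistakes, where $\ell$ is the logarithm of the size of the lattice generated by the *negative* examples. Its time per trial is linear in the size of the lattice generated by the *positive* examples. For lattices of polynomial size, the learner runs in polynomial time and makes $O(r\log^2 n)$ mistakes, however long the target conjunctions are. We also prove a matching lower bound. In a broad range of parameters, it determines the optimal number of mistakes up to a factor $1+o(1)$.

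## 1 Introduction

An online learner is judged by how often it errs and by how much it computes between predictions. For disjunctions, Littlestone's Winnow [14] does well on both counts. For relational theories the two goals conflict. A vocabulary with $n$ atoms gives rise to $2^n$ conjunctions. Winnow learns a disjunction of $r$ of them with $O(rn)$ mistakes, but simulating it is #P-hard even in the propositional case [11].

Koriche [13] addressed this conflict by grouping the conjunctions that past mistakes have not told apart. The groups correspond to the elements of a closure lattice. With $p$ predicate symbols of arity at most $a$ and $k$ variables, so that $n\le pk^a$, his algorithm has the mistake bound $2(rpk^a+1)$. Its time per trial is quadratic in the size of the lattice, and the case for the method is that such lattices are often of polynomial size in practice.

In that algorithm, a small lattice saves time but does not reduce the number of mistakes. The learner pays for all $n$ atoms in every rule, even on very simple data. It also stores the intersections of all mistaken examples, so one complicated negative example can make it exponentially slow.

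We remove both limitations. Let $s$, $s^+$ and $s^-$ be the sizes of the lattices generated by all examples, by the positive ones and by the negative ones. Put $\ell=\max\{1,\lfloor\log s^-\rfloor\}\le n$, with logarithms in base 2. Our main learner makes at most
$$1+15\,r\ell\log(4n/\ell)$$
mistakes, and its time per trial is linear in $s^+$. When $s$ is polynomial in $n$, the dependence of the mistake bound on $n$ thus falls from $n$ to $\log^2 n$.

A simpler learner, which stores the whole lattice, has the same order of mistakes with leading constant below $1.893$. For $n\ge200$, its bound is smaller than $2(rpk^a+1)$ on every sequence.

The new dependence on the lattice is the right one. Fix $k$ and $a$, and suppose that $\log r+\log\log n=o(\log s)$ and $\log s=o(n)$. We prove that the optimal deterministic mistake bound on sequences with lattice size at most $s$ is
$$(1+o(1))\;r\,\log s\,\log\frac{n}{\log s}.$$

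**Outline.** Section 2 fixes the setting and recalls the guarantees of [13]. Section 3 develops the properties of closure spaces that we need. Section 4 presents the two learners, their mistake bounds and costs, and the lower bound. Section 5 discusses related work and open questions.

## 2 Preliminaries

We first describe the language and then the learning model. Both are those of [13].

### 2.1 Relational Logic

The vocabulary has $p$ predicate symbols of arity at most $a$, has $k$ variables, and has no function symbols. Its set of atoms is $\mathbf A$, and $n=|\mathbf A|$ satisfies $p\le n\le pk^a$. A *feature* is a set $F\subseteq\mathbf A$, read as the existential closure of the conjunction of its atoms. A *theory* is a disjunction of features.

An *interpretation* $I$ consists of a nonempty finite domain and a set of ground atoms over it. Each substitution $\theta$ of objects for the $k$ variables determines the set $X_\theta$ of atoms that it makes true. The *basis* $B(I)$ is the family of maximal sets $X_\theta$, listed in an arbitrary fixed order. If the domain has $d$ objects, then $|B(I)|\le d^k$. By the definition of satisfaction,
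$$I\models F\iff F\subseteq X\text{ for some }X\in B(I).\tag{1}$$

For a collection $\mathcal I$ of interpretations, $L(\mathcal I)$ denotes the family of all intersections of members of their bases. It includes $\mathbf A$ as the empty intersection. We call it the *lattice generated by* $\mathcal I$.

### 2.2 Online Relational Learning

The target is an unknown theory $T^*=F_1\vee\dots\vee F_r$ with $r\ge1$. In each trial the learner sees an interpretation $I$, predicts whether $I\models T^*$, and is told the answer. It cannot ask queries. A mistake on a positive example is a *false negative*, and a mistake on a negative example is a *false positive*.

The algorithm of [13] simulates Winnow over all features, with initial weights 2, threshold $2^n$, and updates that double or halve weights. It stores the lattice $T$ generated by its mistakes. Theorem 1 of [13] gives the mistake bound $2(rpk^a+1)$. Theorem 2 of [13] bounds the cost of a trial by $O(b^2|T|^2+d^{2k})$, where $b$ is the number of distinct intersections of nonempty subfamilies of $B(I)$.

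The next two examples show that the limitations described above belong to the algorithm itself, so a better analysis would not remove them. Both use one variable and $n\ge3$ unary predicates $\mathsf p_1,\dots,\mathsf p_n$.

*Example 1.* Let the target be $\bigvee_{i\le r}\exists\mathsf x\,\mathsf p_i(\mathsf x)$, with $r\le n$. Let $I_i$ have one object, which satisfies only $\mathsf p_i$, and let $I_0$ have one object satisfying nothing. For $i=1,\dots,r$, present the pair $I_i,I_0$ a total of $n-2$ times.

Before each pair, the empty feature has weight at most $2^{n-1}$, because $I_0$ demotes it whenever it reaches $2^n$. The feature $\{\mathsf p_i(\mathsf x)\}$ has weight at most $2^{n-2}$. Hence every occurrence of $I_i$ is a mistake. This gives at least $r(n-2)$ mistakes on a lattice with $r+2$ elements. Both of our learners make $O(r\log n)$.

*Example 2.* Let the target be the single feature $\mathbf A$. Consider the negative example with $n$ objects in which the $i$th object satisfies every predicate except $\mathsf p_i$. Here $b=2^n-1$, and the algorithm of [13] builds that many sets. The positive examples generate only the lattice $\{\mathbf A\}$.

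## 3 Closure Spaces under a Sparse Prior

We begin by showing that a small lattice allows long features to be replaced by short ones. We then explain how to refine a lattice, and how to weigh its classes under a prior that favors short features.

A *closure space* is a family $T$ of features that contains $\mathbf A$ and is closed under intersection. The *closure* $C_T(F)$ is the least member of $T$ containing $F$. The *class* of $D\in T$ is the set of features whose closure is $D$. For closure spaces $T\subseteq T'$ and any $D\in T$, we have
$$F\subseteq D\iff C_T(F)\subseteq D,\qquad\qquad C_T(C_{T'}(F))=C_T(F).\tag{2}$$

As in [13], we charge unit cost for an arithmetic operation and for an operation on sets of atoms. The latter includes forming $X_\theta$ and looking up a set in a dictionary.

### 3.1 Short Witnesses

The first property adapts a standard fact of formal concept analysis: a large minimal generator forces a large Boolean suborder (see [1]). For our purposes, the important point is that it involves only negative examples.

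**Proposition 1.** *Let $\mathcal N$ be a collection of interpretations, none of which satisfies $F$. Then there is a feature $G\subseteq F$ with $|G|\le\log|L(\mathcal N)|$ that no member of $\mathcal N$ satisfies.*

*Proof.* Take a minimal $G\subseteq F$ that no member of $\mathcal N$ satisfies. For each $\alpha\in G$, minimality and (1) give a basis element $X_\alpha$ of some member of $\mathcal N$ with $G\setminus\{\alpha\}\subseteq X_\alpha$. Since $G\not\subseteq X_\alpha$, we have $G\cap X_\alpha=G\setminus\{\alpha\}$. For $J\subseteq G$, the set $\bigcap_{\alpha\in J}X_\alpha$ therefore meets $G$ in exactly $G\setminus J$. These are $2^{|G|}$ distinct members of $L(\mathcal N)$. □

### 3.2 The Refinement Operation

For a feature $X$, put $T[X]=T\cup\{D\cap X:D\in T\}$. This is the least closure space that includes $T$ and contains $X$. The *refinement* $T[I]$ is obtained by doing this for each $X\in B(I)$ in turn. The *join table* of $T$ lists $C_T(D\cup\{\alpha\})$ for all $D\in T$ and $\alpha\in\mathbf A$. It can be maintained cheaply.

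**Proposition 2.** *Given $T$, its join table and $B(I)$, one can compute $T[I]$, its join table, and $C_T(D)$ for all $D\in T[I]$, in time $O(n\,|B(I)|\,|T[I]|)$.*

*Proof.* Consider one step $T'=T[X]$. A scan of $T$ produces $T'$. If $D\in T'\setminus T$, then $C_T(D)\cap X=D$, and every $E\in T$ with $E\cap X=D$ contains $C_T(D)$. So $C_T(D)$ is the intersection of these sets $E$, and the same scan computes it.

For any feature $Y$, the closure $C_{T'}(Y)$ equals $C_T(Y)\cap X$ if $Y\subseteq X$, and equals $C_T(Y)$ otherwise. Also $C_T(D\cup\{\alpha\})=C_T(C_T(D)\cup\{\alpha\})$, which is an entry of the old table. Each entry of the new table thus costs $O(1)$, and the step costs $O(n|T'|)$.

There are $|B(I)|$ steps, and their closure maps compose by (2). □

### 3.3 Weighing the Classes

We use Laplace's prior, which first picks a size uniformly and then picks a feature of that size:
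$$\pi(F)=\frac1{(n+1)\binom n{|F|}}=\int_0^1z^{|F|}(1-z)^{n-|F|}\,dz .$$
Summing under the integral gives, for every feature $D$,
$$g(D):=\sum_{F\subseteq D}\pi(F)=\int_0^1(1-z)^{n-|D|}\,dz=\frac1{n-|D|+1}.\tag{3}$$

The *mass* $\mu_T(D)$ is the total prior weight of the class of $D$. We recover the masses from (3) by the fast Möbius inversion of Björklund et al. [6]. For completeness we prove the version that we need.

**Proposition 3.** *Given $T$ and its join table, all masses $\mu_T(D)$ can be computed in time $O(n|T|)$, using numbers with $O(n\log(n+1))$ bits.*

*Proof.* Identify $\mathbf A$ with $\{1,\dots,n\}$ and write $[i]=\{1,\dots,i\}$. Define 0/1 matrices indexed by $T$:

- For $0\le i\le n$, let $Z_i(D,E)=1$ iff $D\subseteq E$ and $D\cap[i]=E\cap[i]$.
- For $1\le i\le n$, let $R_i(D,D')=1$ iff $i\notin D$, $D'=C_T(D\cup\{i\})$, and $D'\cap[i-1]=D\cap[i-1]$.

Each row of $R_i$ has at most one nonzero entry, which the join table locates. Nonzero rows are indexed by sets without $i$, and nonzero columns by sets containing $i$. Hence $R_i^2=0$.

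We claim that $Z_{i-1}-Z_i=R_iZ_i$. The left side is 1 at $(D,E)$ exactly when $D\subseteq E$, the two sets agree on $[i-1]$, and $i\in E\setminus D$. In that case $D'=C_T(D\cup\{i\})$ lies between $D$ and $E$, so $R_i(D,D')=Z_i(D',E)=1$. Conversely, these two equalities imply the three conditions. This proves the claim.

Since $Z_n$ is the identity, $Z_0=(\mathrm{Id}+R_1)\cdots(\mathrm{Id}+R_n)$. View $\mu_T$ and $g$ as row vectors indexed by $T$. By (2), $\mu_TZ_0=g$, and so
$$\mu_T=g\,(\mathrm{Id}-R_n)\cdots(\mathrm{Id}-R_1).$$
Each of the $n$ products costs $O(|T|)$. Each intermediate vector has the form $\mu_T(\mathrm{Id}+R_1)\cdots(\mathrm{Id}+R_i)$, so it lies between $0$ and $g$. Its entries are multiples of $1/(n+1)!$. □

## 4 Online Learning over Closure Spaces

We describe the two learners as if they stored a weight $\Phi(F)$ for every feature. After bounding their mistakes, we show how closure spaces simulate them exactly. We end with the lower bound. Neither learner is given $r$ or any lattice size.

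The first learner, shown in Figure 1, is Winnow with elimination [14], started from $\pi$.

> **Initialization.** Set $\Phi(F)\leftarrow\pi(F)$ for every feature $F$.
>
> **Trials.**
> 1. Receive $I$. Predict 1 iff $\sum_{F:\,I\models F}\Phi(F)\ge1$.
> 2. *False positive:* set $\Phi(F)\leftarrow0$ for every $F$ with $I\models F$.
> 3. *False negative:* triple $\Phi(F)$ for every $F$ with $I\models F$.

**Fig. 1.** Two-Sided Winnow

Step 2 splits classes, since it distinguishes the features that a negative example satisfies from those it does not. To avoid this, the second learner gives each feature a *detector* that votes in its place. Every detector is trained to reject negative examples, whether or not they satisfy its feature. This training is correct for the features that matter, and it is the same for all members of a class.

A detector is a vector $u$ of nonnegative weights on $\mathbf A$, initially zero. It *accepts* a set $X\subseteq\mathbf A$ if $\sum_{\alpha\notin X}u(\alpha)<1$, and *rejects* it otherwise. It has two updates.

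- *Tightening* on an accepted set $X$ doubles the weights outside $X$, and then adds $1/n$ to all $n$ weights.
- *Relaxing* on a rejected set $X$ sets the weights outside $X$ to zero.

A feature is *active* on $I$ if its detector accepts some member of $B(I)$. The learner is shown in Figure 2.

> **Initialization.** For every feature $F$, set $\Phi(F)\leftarrow\pi(F)$ and $u_F\leftarrow0$.
>
> **Trials.**
> 1. Receive $I$ and determine the active features. Predict 1 iff $\sum_{F\text{ active}}\Phi(F)\ge1$.
> 2. *False positive:* for every active $F$, halve $\Phi(F)$ and tighten $u_F$ on the first member of $B(I)$ that it accepts.
> 3. *False negative:* for every active $F$, double $\Phi(F)$. For every inactive $F$ with $I\models F$, relax $u_F$ on the first member of $B(I)$ that contains $F$.

**Fig. 2.** One-Sided Winnow

### 4.1 Mistake Bound

Put $\psi(\ell)=\ell\log(4n/\ell)$. This function is increasing on $[1,n]$. We first show that a correctly trained detector is seldom updated. The additive term in a tightening makes this work without knowledge of $\ell$.

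**Proposition 4.** *Let $1\le\ell\le n$ be an integer, and let $G$ be a feature with $|G|\le\ell$. Suppose that a detector is tightened only on sets that do not contain $G$, and relaxed only on sets that contain $G$. Then it is tightened at most $\psi(\ell)$ times and relaxed at most $2\psi(\ell)$ times.*

*Proof.* The weights of atoms in $G$ never decrease. After $\ell$ tightenings, each of them is at least $\ell/n$. Every later tightening on a set $X$ doubles the weight of some $\alpha\in G\setminus X$. That weight was below 1, because $X$ was accepted. This can happen at most $1+\log(n/\ell)$ times for each $\alpha$. The number of tightenings is therefore at most $\ell+\ell(1+\log(n/\ell))=\psi(\ell)$.

The total weight starts at zero and stays nonnegative. A tightening raises it by less than 2, and a relaxation lowers it by at least 1. The second bound follows. □

We can now state the main result.

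**Theorem 1.** *Run either learner on any finite sequence labeled by a theory with $r$ features, each of size at most $w$. Let $s^-$ be the size of the lattice generated by its false positives, and let*
$$\ell=\max\bigl\{1,\ \min\{w,\lfloor\log s^-\rfloor\}\bigr\}.$$

*(a) With $\kappa=3/\log3<1.893$, the number of mistakes of Two-Sided Winnow is at most*
$$1+3r+\kappa r\Bigl(\min\Bigl\{n,\ \ell\log\frac{en}{\ell}\Bigr\}+\log(n+1)\Bigr).$$

*(b) The number of mistakes of One-Sided Winnow is at most*
$$1+15\,r\ell\log\frac{4n}{\ell}.$$

*Proof.* Let $M^+$ and $M^-$ count the false negatives and the false positives. No false positive satisfies any $F_i$. By Proposition 1, there are features $G_i\subseteq F_i$ with $|G_i|\le\ell$ such that no false positive satisfies any $G_i$. Every false negative satisfies some $F_i$, and hence some $G_i$. The features $G_i$ depend on the run, but they are used only in the analysis.

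Put $V=\max_{j\le\ell}\binom nj$. Then
$$\pi(G_i)\ge\frac1{(n+1)V},\qquad V\le\min\{2^n,(en/\ell)^\ell\}.\tag{4}$$

(a) The total weight $\sum_F\Phi(F)$ starts at 1. It rises by less than 2 at a false negative and falls by at least 1 at a false positive. Hence $M^-\le1+2M^+$.

The weight of $G_i$ is never set to zero, and it is tripled only while it is below 1. By (4), it is tripled at most $1+\log_3((n+1)V)$ times. Every false negative triples the weight of some $G_i$. Therefore
$$M^++M^-\le1+3M^+\le1+3r+3r\log_3((n+1)V),$$
which gives (a).

(b) The total weight starts at 1 and stays positive. It rises by less than 1 at a false negative and falls by at least $1/2$ at a false positive. Hence $M^-<2M^++2$, that is, $M^-\le2M^++1$.

Fix $i$ and write $\psi=\psi(\ell)$. The detector of $G_i$ is tightened only on basis elements of false positives, and by (1) none of these contains $G_i$. It is relaxed only on sets containing $G_i$. By Proposition 4, it undergoes at most $\psi$ tightenings and at most $2\psi$ relaxations. Each halving of $\Phi(G_i)$ comes with a tightening, so there are at most $\psi$ halvings.

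Let $y$ be the number of doublings of $\Phi(G_i)$. This weight starts at no more than 1 and is doubled only while below 1, so it is always below 2. Thus $\pi(G_i)\,2^{y-\psi}<2$, and (4) gives
$$y<\psi+\log(2n+2)+\log V\le3\psi .$$
Here we used $\log(2n+2)\le\log(4n)=\psi(1)\le\psi$ and $\log V\le\psi$.

At a false negative $I$, choose $i$ with $I\models G_i$. If $G_i$ is active, its weight is doubled. Otherwise its detector is relaxed. Hence $M^+\le r(3\psi+2\psi)$, and $M^++M^-\le1+3M^+\le1+15r\psi$. □

Both bounds are nondecreasing in $\ell$. They therefore remain valid if $s^-$ is replaced by the size of the lattice generated by all negative examples, or by the whole sequence. For $n\ge200$ we have $3+\kappa(n+\log(n+1))<2n$. In that range, bound (a) is below $2(rpk^a+1)$ whatever the lattice is.

### 4.2 Computational Complexity

Both learners can be simulated by storing one record per class. The second one never needs to split a class on a negative example.

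**Theorem 2.** *Let the current interpretation $I$ have $d$ objects, and let $c=|B(I)|\le d^k$.*

*(a) Two-Sided Winnow can be simulated exactly, with the trial costing $O\bigl(c\,(d^k+n\,|T[I]|)\bigr)$. Here $T$ is the lattice generated by its earlier mistakes.*

*(b) One-Sided Winnow can be simulated exactly, with the trial costing $O\bigl(c\,(d^k+n\,s^+)\bigr)$. Here $s^+$ is the size of the lattice generated by its false negatives up to and including this trial.*

*All numbers have bit length polynomial in $n$ and $r$.*

*Proof.* To compute $B(I)$, form the $d^k$ sets $X_\theta$ and bucket them by size. Scan them from largest to smallest, keeping each set that is not contained in a set already kept. This costs $O(n+cd^k)$.

Write $\Phi(F)=\pi(F)H(F)$. The *state* of $F$ is $H(F)$ in case (a), and the pair $(H(F),u_F)$ in case (b). Let $T$ be generated by all earlier mistakes in case (a), and by the earlier false negatives in case (b). We claim that between trials,
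$$\text{every feature $F$ has the same state as }C_T(F).\tag{5}$$

Initially all states are equal, and a correct prediction changes nothing. At a false positive in case (b), the new state of a feature is determined by its old state and $I$. So (5) persists with $T$ unchanged.

At any other mistake, $T$ becomes $T'=T[I]$. The new state of $F$ is determined by its old state, by $I$, and by which members of $B(I)$ contain $F$. By (2) and (5), the features $F$ and $C_{T'}(F)$ have the same old state. Since $B(I)\subseteq T'$, (2) also shows that they lie in the same members of $B(I)$. Their new states are therefore equal, which proves (5).

We store $T$, its join table, its masses, and the states of its members.

In case (a), we compute $T'=T[I]$ and its masses by Propositions 2 and 3. The sum used for prediction is
$$\sum_{D\in T':\,I\models D}H(C_T(D))\,\mu_{T'}(D).$$
After a mistake we keep $T'$, give each $D\in T'$ the state of $C_T(D)$, and apply the update. Otherwise we discard $T'$. The cost is $O(cn|T'|)$.

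In case (b), the sum used for prediction is
$$\sum_{D\in T:\,D\text{ active}}H(D)\,\mu_T(D).$$
Evaluating it costs $O(cn|T|)$, as does the update after a false positive. Only a false negative requires a refinement. We then compute $T'=T[I]$ and its masses, copy the states as in case (a), and update them. This costs $O(cn|T'|)$.

Finally, let $M=O(rn)$ be the number of mistakes. Each $H(D)$ is zero or a power of 2 or 3 whose exponent has absolute value at most $M$. Detector weights are multiples of $1/n$ bounded by $2M$. The masses are covered by Proposition 3. □

In the notation of Section 2.2, we have $c\le b$ and $|T[I]|\le(b+1)|T|$. So bound (a) is $O(nb^2|T|+d^{2k})$, against $O(b^2|T|^2+d^{2k})$ in [13].

Bound (b) can be exponentially smaller than both, as in Example 2. For fixed $k$, One-Sided Winnow runs in polynomial time whenever the positive examples generate a lattice of polynomial size. The negative examples may be arbitrary.

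### 4.3 Lower Bound

A learner that knew the lattice in advance could run Winnow on its $s$ elements and make $O(r\log s)$ mistakes. We now show that the extra logarithmic factor in Theorem 1 is unavoidable when the lattice is unknown. The adversary conducts one binary search after another, arranged so that each search only doubles the lattice.

**Proposition 5.** *Let $r,m,h\ge1$ be integers with $2\lceil\log r\rceil+m2^h\le p$. For every deterministic learner, there are a theory with $r$ features and a sequence labeled by it on which the learner makes $rmh$ mistakes. The sequence consists of one-object interpretations and generates a lattice of size at most $2r^2h2^m$. For a randomized learner, the same holds with at least $rmh/2$ expected mistakes.*

*Proof.* For a set $S$ of predicate symbols, let $I_S$ be the one-object interpretation in which exactly the symbols of $S$ hold. Its basis has a single element, the set of all atoms whose symbol is in $S$. This correspondence preserves intersections, so we may work with sets of symbols.

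Put $t=\lceil\log r\rceil$. Reserve $2t$ symbols, and choose distinct $t$-element subsets $K_1,\dots,K_r$ of them. This is possible because $\binom{2t}t\ge2^t\ge r$. Among the other symbols, choose disjoint blocks $Q_1,\dots,Q_m$ of size $2^h$. Number the symbols of each block from $0$ to $2^h-1$.

A target is specified by symbols $q_{ij}\in Q_j$ for $i\le r$ and $j\le m$. Its feature $F_i$ consists of the atoms $\mathsf p(\mathsf x_1,\dots,\mathsf x_1)$ with $\mathsf p\in K_i\cup\{q_{i1},\dots,q_{im}\}$.

The sequence has one phase of $h$ trials for each pair $(i,j)$, in lexicographic order. Phase $(i,j)$ presents interpretations $I_S$ with
$$S=K_i\cup\{q_{i1},\dots,q_{i,j-1}\}\cup U\cup Q_{j+1}\cup\dots\cup Q_m,\tag{6}$$
where $U$ is a final segment of $Q_j$. No feature $F_{i'}$ with $i'\ne i$ is satisfied, because $K_{i'}\not\subseteq K_i$. The label is thus 1 exactly when $q_{ij}\in U$.

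In each trial, let $U$ start at the $h$-bit number formed by the earlier labels of the phase, followed by a one and then zeros. The labels of the phase are then the binary digits of $q_{ij}$. Consequently, each example is determined by the earlier labels, and each of the $2^{rmh}$ label sequences arises from exactly one target.

Against a deterministic learner, choose every label to contradict the prediction. Against a randomized learner, choose the target uniformly. The labels are then independent fair bits, so some target forces at least $rmh/2$ expected mistakes.

It remains to count intersections. Take a nonempty family of presented sets. Among its members with the largest $j$, choose a set $S$ whose segment $U$ is shortest. Every member of the family contains $U\cup Q_{j+1}\cup\dots\cup Q_m$. By (6), the intersection of the family is obtained from $S$ by deleting some of its other $t+j-1$ symbols. For each $j$ there are at most $rh$ choices of $S$. Including $\mathbf A$, the lattice has size at most
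$$1+\sum_{j=1}^m rh\,2^{t+j-1}\le rh\,2^{t+m}\le2r^2h2^m.\qquad\square$$

Let $\mathrm{opt}(r,s)$ be the least mistake bound that a deterministic learner can guarantee on sequences that are labeled by a theory with $r$ features and generate a lattice of size at most $s$. The learner may know $r$ and $s$, and may use unlimited time.

**Theorem 3.** *Let $p\ge2$ and $\lambda=\log s$.*

*(a) If $2\log(4r^2\log p)\le\lambda\le p/4$, then $\mathrm{opt}(r,s)\ge\frac16\,r\lambda\log(p/\lambda)$. Half of this bound holds in expectation for randomized learners.*

*(b) Fix $k$ and $a$, and let $p\to\infty$ with $\log r+\log\log p=o(\lambda)$ and $\lambda=o(p)$. Then*
$$\mathrm{opt}(r,s)=(1+o(1))\,r\lambda\log(n/\lambda).$$

*Proof.* Under the hypothesis of (a), put
$$m=\lfloor\lambda-\log(2r^2\log p)\rfloor,\qquad h=\lfloor\log(p/\lambda)\rfloor-1.$$
Then $\lambda/2\le m\le\lambda$ and $1\le h\le\log p$. Moreover $m2^h\le p/2$ and $2\lceil\log r\rceil\le\lambda\le p/4$, so Proposition 5 applies. Its lattice has size at most $2r^2h2^m\le s$. Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$, we have $h\ge\frac13\log(p/\lambda)$. This proves (a).

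In (b), the hypothesis of (a) eventually holds, and $n=\Theta(p)$. The same choice gives $m=(1-o(1))\lambda$ and $h=(1-o(1))\log(n/\lambda)$, which proves the lower bound.

For the upper bound we use weighted halving (see [15]). Give each $r$-tuple of features the product of their prior weights. Predict by weighted majority among the tuples whose disjunctions agree with all earlier labels. The surviving weight starts at 1, and each mistake removes at least half of it.

Apply Proposition 1 to each $F_i$ and the collection of all negative examples. This gives a tuple $(G_1,\dots,G_r)$ with $|G_i|\le\lambda$ that always survives. The number of mistakes is therefore at most
$$\sum_{i=1}^r\log\frac1{\pi(G_i)}\le r\Bigl(\log(n+1)+\lambda\log\frac{en}\lambda\Bigr).$$
Both $\lambda$ and $n/\lambda$ tend to infinity, and $\log(n+1)\le1+\log\lambda+\log(n/\lambda)$. So the right side is $(1+o(1))\,r\lambda\log(n/\lambda)$. □

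For fixed $k$ and $a$, both learners are thus optimal up to a constant factor throughout range (a). In range (b), Two-Sided Winnow is within a factor $1.893+o(1)$ of the best deterministic learner with unlimited time. Taking $\lambda=p/4$ shows that the worst-case order $rn$ cannot be lowered without a further parameter such as the lattice size.

## 5 Conclusions

The closure lattice governs both resources of an online relational learner. The lattice of negative examples bounds the number of atoms needed from each target rule, and hence the number of mistakes. The lattice of positive examples is all that has to be stored. When both have polynomial size and $k$ is fixed, relational theories are learnable in polynomial time with $O(r\log^2n)$ mistakes, and this order is in general optimal.

**Related Work.** The closest result is that of Koriche [13]. We take from it the setting and the idea of simulating Winnow on closure classes. Grouping features with equal weights goes back to Maass and Warmuth [16]. Littlestone [14] learns disjunctions of conjunctions of a known length $\ell$ with $O(r\ell\log n)$ mistakes by listing all such conjunctions. Combined with Proposition 1, that method would take time $n^{\Theta(\log s)}$, which is superpolynomial on lattices of polynomial size.

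Several of our tools have precedents. Nonuniform initial weights appear in the work of Littlestone and Warmuth [15]. Keeping Winnow's weights away from zero, as a tightening does, is a device used by Auer and Warmuth [5]. Valiant [18] stacks two levels of Winnow. The closure theorems of Auer and Long [4], Alon et al. [3] and Geneson and Tang [10] bound the mistakes needed for combinations of concepts, and the idea of voting over copies of a learner trained on guessed labels comes from this line of work. Proposition 1 rests on the fact studied by Albano and Chornomaz [1], within the theory of concept lattices [9], and Proposition 3 is the method of Björklund et al. [6]. To our knowledge, the new contributions are the lattice-dependent mistake bound with its matching lower bound, and a learner that attains it while refining only on positive examples.

Other approaches give guarantees of a different kind. Blum [7] adapts to the number of attributes present in an example. Subexponential-time algorithms for DNF, such as that of Klivans and Servedio [12], need no assumption on the lattice but have superpolynomial mistake bounds. Tradeoffs between time and mistakes for that approach are studied in [17]. The recent algorithm of Alman et al. [2] uses membership queries. Hardness results for learning conjunctive queries without such queries are given by ten Cate et al. [8].

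**Perspectives.** Our learners still take exponential time when the positive lattice is exponential. It would be useful to retain Theorem 1 while storing only those closed sets that no negative example refutes. The lower bound also leaves two cases open: a number of variables that grows quickly with $p$, and a number of rules close to the size of the lattice.

## References

[1] A. Albano and B. Chornomaz. Why concept lattices are large: extremal theory for generators, concepts, and VC-dimension. *International Journal of General Systems*, 46(5), 2017.

[2] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[3] N. Alon, A. Beimel, S. Moran, and U. Stemmer. Closure properties for private classification and online prediction. In *Conference on Learning Theory*, 2020.

[4] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3), 1999.

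[5] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32(2), 1998.

[6] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto, J. Nederlof, and P. Parviainen. Fast zeta transforms for lattices with few irreducibles. *ACM Transactions on Algorithms*, 12(1), 2016.

[7] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9(4), 1992.

[8] B. ten Cate, M. Funk, J. C. Jung, and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. arXiv:2208.10255, 2022.

[9] B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[10] J. Geneson and L. Tang. Bounds on the price of feedback for mistake-bounded online learning. arXiv:2401.05794, 2024.

[11] R. Khardon, D. Roth, and R. A. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24, 2005.

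[12] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2), 2004.

[13] F. Koriche. Online closure-based learning of relational theories. In *Inductive Logic Programming*, 2005.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[15] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

[16] W. Maass and M. K. Warmuth. Efficient learning with virtual threshold gates. *Information and Computation*, 141(1), 1998.

[17] R. A. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Conference on Learning Theory*, 2012.

[18] L. G. Valiant. Projection learning. *Machine Learning*, 37(2), 1999.
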